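# One Fixed Hook Lets a Quadrotor Track Gentle Payload Trajectories Exactly, with Positive Thrusts, after Any Single-Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a quadrotor with a slung payload when one rotor fails completely and the others cannot reverse. With the cable attached at the center of mass, no controller with bounded nonnegative thrusts and a taut cable can make the payload converge to a slow uniform circular motion. We show that moving the attachment point, or hook, removes this obstruction for all four failures at once. Suitable hooks form open sets arbitrarily near an explicit critical point above the center of mass. With such a hook, after any identified failure near level flight, the payload converges exponentially to any known reference of sufficiently small acceleration, jerk and snap. The exactly tracking states form an invariant set, the three thrusts stay strictly positive and bounded, and the cable stays taut. This holds for all masses, diagonal inertias and positive diagonal dampings, and for all but at most nine cable lengths. Among motions near the level spin, hooks that tolerate every failure can accumulate only at the critical point or, possibly, at the center of mass. For axisymmetric vehicles, a local version holds over an explicit range of hook heights.

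## I. Introduction

A quadrotor that loses a rotor can stay airborne by spinning. If it carries a payload on a cable, the next question is whether it can still move that payload as prescribed. For the healthy slung payload system (SPS), differential flatness answers the corresponding question [2]. After a failure, the heading becomes an internal state, and the sign of each remaining thrust becomes an active constraint.

Fault-tolerant feedback linearization of an unloaded quadrotor is developed in [3]–[5]. The geometric design of [6] discusses the difficulty caused by thrusts that cannot reverse. Mueller and D'Andrea [7] obtain positive thrusts through relaxed hover, in which the vehicle turns about a tilted body axis while its center of mass (CoM) describes a small circle; see also [8]. In [9], extra servomotors recover the lost control by moving the CoM. Cables attached away from the CoM are treated in [10], [11] for healthy vehicles.

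The closest work is that of Al Lawati and Akhtar [1]. Their quasi-static feedback exponentially stabilizes the transverse dynamics of an SPS with one failed rotor, for paths of constant height and a cable attached at the CoM. Their bound on the angular velocity assumes bounded torque, and they leave nonnegativity of the thrusts to be checked separately. We show that the latter condition can fail for every controller, and that a passive change of the vehicle repairs it.

The main difficulty is that the hook must be chosen before the failure, while opposite failures require opposite roll torques. We resolve this with a resonance. When the hook is held still, the CoM moves beneath it like a spherical pendulum. If the pendulum frequency is slightly below the spin rate, one hook supports steady spins with opposite tilts. The mechanism resembles the Sommerfeld effect for motors of limited power [12].

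The contributions are as follows.

1. **One hook for all failures:** Theorem 4 gives exact asymptotic tracking of gentle references with positive thrusts, starting near nonspinning level flight, for all but at most nine cable lengths. Corollary 5 gives local path following by static feedback on any smooth simple closed curve at low speed.
2. **Necessity of the critical point:** Theorem 6 shows that, near any other point except possibly the CoM, a hook tolerates at most two of the four failures in motions near the level spin. Proposition 7 rules out the CoM itself, with no restriction on attitude.
3. **A range of heights:** Theorem 8 gives a local version of Theorem 4 over an explicit range of heights for axisymmetric vehicles.

To our knowledge, exact payload tracking with nonreversible rotors after an arbitrary single failure has not been established in the literature.

Sections II and III give the model and the problem. Section IV constructs the hook and the exact motions, and Section V stabilizes them. Section VI treats other hook locations, Section VII gives examples, and Section VIII concludes.

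## II. Modeling

We use the model of [1], with the cable attached at a body-fixed point $\rho\in\mathbb R^3$ as in [10]. The vector $e_3$ points down. Let $p_q$ be the vehicle CoM, $R$ its attitude, $\Omega$ its body angular velocity, and $q\in\mathbb S^2$ the cable direction. The payload position is $p=p_q+R\rho+Lq$, and

$$
\begin{aligned}
m_p\ddot p&=m_pge_3-Tq, & m_q\ddot p_q&=m_qge_3+Tq-u_tRe_3,\\
\dot R&=R\hat\Omega, & J\dot\Omega+\Omega\times J\Omega+D\Omega&=\tau+T\rho\times R^\top q .
\end{aligned}\tag{1}
$$

Here $J=\operatorname{diag}(J_i)$, $D=\operatorname{diag}(D_i)$, and all scalar parameters are positive. The constraint $|q|=1$ determines the tension $T$, which is analytic in the state and $\rho$ and affine in the inputs. For $\rho=0$ and $D=Jk_\Omega$, this is the model of [1]. The rotor thrusts $f=(f_1,\dots,f_4)$ produce

$$
u_t=\textstyle\sum_i f_i,\qquad \tau=\big(\ell(f_4-f_2),\ \ell(f_3-f_1),\ c_d(f_1-f_2+f_3-f_4)\big).\tag{2}
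$$

A solution is *admissible* if $f\ge0$ and $T>0$. Failure $j$ means $f_j\equiv0$. For failure 2,

$$
\tau_1=\ell f_4,\qquad \tau_3+c\tau_1=c_du_t,\qquad c:=2c_d/\ell. \tag{3}
$$

Write $v_\perp=v_1+iv_2$ for $v\in\mathbb R^3$. A half-turn of the body frame changes failure 4 into failure 2 and $\rho_\perp$ into $-\rho_\perp$. Exchanging the first two axes of both frames swaps rotors $1\leftrightarrow4$ and $2\leftrightarrow3$. It also swaps the first two entries of $J$ and $D$, reverses the spin, and changes $\rho_\perp$ into $i\bar\rho_\perp$. We therefore calculate for failure 2 only.

Set $M=m_p+m_q$, $W=Mg$, $k=D_3/J_3$, and

$$
r=\frac{c_dW}{D_3},\qquad h^*=\frac{W}{m_qr^2},\qquad \rho^*=-h^*e_3. \tag{4}
$$

The *critical point* $\rho^*$ lies at height $h^*$ above the CoM. For any hook on the thrust axis, the input $f^\circ=(W/2,0,W/2,0)$ sustains the *level spin*, in which $Re_3=q=e_3$, $\Omega=re_3$, and the payload is at rest. This motion has no thrust margin, since $f_4=0$.

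## III. Problem Formulation

A reference $p_d\in C^4(\mathbb R,\mathbb R^3)$ is *$\delta$-gentle* if its second, third and fourth derivatives are bounded by $\delta$. Its position and velocity are unrestricted.

Let $n=R^\top e_3$. For $n_3>0$, write $R=R_z(\psi)R_0(n)$, where $R_0(n)$ is the shortest rotation taking $n$ to $e_3$, and put $\xi=(n_\perp,\Omega)\in\mathbb R^5$. Resolve $p-p_d$, $\dot p-\dot p_d$, and the horizontal parts of $q$ and $\dot q$ in the frame $R_z(\psi)$. Together with $\xi$, these form a vector $y\in\mathbb R^{15}$. By the symmetries of (1),

$$
\dot y=\Phi_\rho(y,f)+E(t,\psi),\qquad \dot\psi=\Theta(\xi). \tag{5}
$$

The maps $\Phi$ and $\Theta$ are analytic, and the only nonzero block of $E$ is $-R_z(\psi)^\top\ddot p_d$. The state $y=0$ is nonspinning level flight on the reference. We denote the level spin by $y^\circ$ and $\xi^\circ$.

**Problem 1.** Find one hook $\rho$, a number $\delta>0$, and a neighborhood $\mathcal U$ of $y=0$ such that, for every failure and every $\delta$-gentle reference, some feedback meets the following goals.

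- **G1.** If $y\in\mathcal U$ at the time of failure, then $p-p_d$ and $\dot p-\dot p_d$ decay exponentially.
- **G2.** A set $\{y=y_d(t,\psi)\}$, on which $p=p_d$, is invariant and locally exponentially stable.
- **G3.** Along solutions starting in $\mathcal U$ or on this set, the three working thrusts and the tension stay between positive constants.
- **G4.** Along these solutions, $\Omega$ is bounded.

As in [1], the controller knows which rotor has failed. It also knows the whole reference.

## IV. Solution Using an Offset Hook

Suppose $p=p_d$ and $T>0$. Then $Tq=\mathbf T:=m_p(ge_3-\ddot p_d)$, and the hook follows the curve $a_d=p_d-L\mathbf T/|\mathbf T|$. Put $\mathbf F=\mathbf T+m_q(ge_3-\ddot a_d)$. Substituting $p_q=a_d-R\rho$ into (1) gives

$$
\begin{aligned}
\dot n&=n\times\Omega,\\
u_te_3&=R^\top\mathbf F+m_q\big(\dot\Omega\times\rho+\Omega\times(\Omega\times\rho)\big),\\
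\tau&=J\dot\Omega+\Omega\times J\Omega+D\Omega-\rho\times R^\top\mathbf T .
\end{aligned}\tag{6}
$$

Conversely, an attitude motion satisfying (6) yields a solution of (1) with $p=p_d$ and $T=|\mathbf T|$.

The last two lines of (6) are six linear equations for $\dot\Omega$ and the three thrusts. Their matrix depends on $\rho$ but not on the state, and we call $\rho$ *regular* if it is invertible. Every nonzero hook on the thrust axis is regular. For such a hook, the force equation gives $\dot\Omega_1,\dot\Omega_2,u_t$, the torque equation gives $\tau_1,\tau_2$, and (3) gives $\tau_3$ and hence $\dot\Omega_3$.

For constant $p_d$, we have $R^\top\mathbf T=m_pgn$ and $R^\top\mathbf F=Wn$. For a regular hook, (6) is then an autonomous equation for $\xi$, the zero dynamics. We call its equilibria *pivot spins*. In a pivot spin, $\Omega$ is parallel to $n$, and the hook and payload are at rest. A pivot spin is *positive* if its three thrusts are positive. It is *hyperbolic* if its Jacobian $\mathcal A$ has no eigenvalue on the imaginary axis.

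We will repeatedly use the polynomial
$$\Lambda(s)=J_1s+D_1-i(J_3-J_2)r.$$

**Lemma 1.** *For every $\eta>0$, there is a nonempty open set of hooks within $\eta$ of $\rho^*$ with the following property. For each of the four failures, the hook is regular and has a positive hyperbolic pivot spin whose state and thrusts are within $\eta$ of those of the level spin.*

*Proof.* Consider the hooks

$$
\rho=\frac{W}{m_q\nu^2}\,\frac{(\varepsilon,-1)}{\sqrt{1+|\varepsilon|^2}},\qquad \nu=r-\sigma,\qquad \varepsilon=\frac{2\sigma^2b}{r}, \tag{7}
$$

with $b\in\mathbb C$ fixed and $\sigma>0$ small. They are regular by continuity.

*Step 1: coordinates.* Resolve $n$ and $\Omega$ in the body frame obtained by the shortest rotation taking $e_3$ to $-\rho/|\rho|$. In this frame the thrust axis is parallel to $(\varepsilon,1)$. Eliminating $u_t$ from the force equation gives
$$
\dot n_\perp=-i\Omega_3n_\perp+in_3\Omega_\perp,\qquad
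\nu^2n_\perp+i\dot\Omega_\perp-\Omega_3\Omega_\perp=\varepsilon(\nu^2n_3+|\Omega_\perp|^2).
$$
Set $n_\perp=A+B$ and $\Omega_\perp=\nu(A-B)$. Then, exactly,

$$
\dot A=i(\nu-\Omega_3)A+iU_1-i\varepsilon U_2,\qquad
\dot B=-i(\nu+\Omega_3)B+iU_1+i\varepsilon U_2, \tag{8}
$$

where $U_1=(n_3-1)\Omega_\perp/2$ and $U_2=(\nu^2n_3+|\Omega_\perp|^2)/(2\nu)$.

At $\rho^*$, to first order about the level spin, $u_t=W$ and
$$\tau_1=\operatorname{Re}\big[\Lambda(d/dt)\Omega_\perp+im_pgh^*n_\perp\big].$$
Thus (3) and (8) give

$$
\dot\Omega_3=-k\big[\Omega_3-r+\operatorname{Re}(\alpha A+\beta B)\big]+\mathcal R, \tag{9}
$$

$$
\alpha=\frac c{D_3}\big(r\Lambda(0)+im_pgh^*\big),\qquad \beta=\frac c{D_3}\big(-r\Lambda(-2ir)+im_pgh^*\big).
$$
The remainder $\mathcal R$ is analytic. It is $O(|\varepsilon|)$ plus terms of order at least two in $(A,B,\Omega_3-r,\nu-r)$. Since $\operatorname{Re}\alpha=-\operatorname{Re}\beta=crD_1/D_3>0$, the conditions

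$$
|\alpha b|<\tfrac14,\qquad \operatorname{Re}(\alpha b)\ne0,\qquad\operatorname{Im}(\alpha b)\ne0,\qquad \operatorname{Im}\frac{\beta b}{k-2ir}\ne0 \tag{10}
$$

describe a disc about the origin with at most three lines removed. Assume (10).

*Step 2: a positive equilibrium.* Substitute $A=\sigma a$, $B=\sigma^2\hat B$ and $\Omega_3=r-\sigma w$. Divide the equilibrium equations of (8) by $\sigma^2$ and that of (9) by $\sigma$. They extend analytically to $\sigma=0$, where they read
$$
(w-1)a=b,\qquad 2r\hat B=b,\qquad w=\operatorname{Re}(\alpha a).
$$
One solution has
$$
w=\tfrac12\Big(1+\sqrt{1+4\operatorname{Re}(\alpha b)}\Big)>\tfrac12,\qquad w\ne1,\qquad a=\frac b{w-1}.
$$
After elimination of $w$, the derivative of the first equation in $a$ is the real-linear map
$$\mathcal Lv=(w-1)v+a\operatorname{Re}(\alpha v).$$
Its determinant is $(w-1)(2w-1)\ne0$. The implicit function theorem gives a pivot spin for small $\sigma$, tending to the level spin as $\sigma\to0$.

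The two body frames differ by $O(\sigma^2)$. Hence $u_t=W+O(\sigma^2)$ and $\tau_3=D_3(r-\sigma w)+O(\sigma^2)$. By (3),
$$
f_4=\frac{D_3w}{2c_d}\,\sigma+O(\sigma^2)>0,
$$
while $f_1,f_3\to W/2$. Positivity holds for either sign of $\operatorname{Re}(\alpha b)$.

*Step 3: hyperbolicity.* At $\sigma=0$ the eigenvalues are $-k$, $0$, $0$ and $\pm2ir$. The first stays in the left half-plane. Denote variations by primes. The $A$-row of the Jacobian is
$$i\sigma\big[(w-1)A'-a\Omega_3'\big]+O(\sigma^2).$$
The $(B,\Omega_3)$-block is invertible, and eliminating it at leading order gives $B'=0$ and $\Omega_3'=-\operatorname{Re}(\alpha A')$. By the Schur complement formula, $\sigma^{-2}\det(\sigma sI-\mathcal A)$ therefore converges to a nonzero multiple of $\det(sI-i\mathcal L)$. Now
$$
\det(i\mathcal L)\ne0,\qquad \operatorname{tr}(i\mathcal L)=-\frac{\operatorname{Im}(\alpha b)}{w-1}\ne0 .
$$
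Thus the two small eigenvalues have nonzero real parts and nonzero sum.

Let $s_B$ continue the simple eigenvalue $-2ir$. In the variables $(A,\bar A,B,\bar B,\Omega_3)$, its eigenvector with $B'=1$ is
$$
\Big(0,\,0,\,1,\,0,\,-\frac{k\beta}{2(k-2ir)}\Big)+O(\sigma).
$$
The gradient of $U_1$ is $O(\sigma^2)$, that of $\varepsilon U_2$ is $O(\sigma^3)$, and neither function involves $\Omega_3$. The $B$-row therefore gives
$$
s_B=-i(\nu+\Omega_3)+i\,\partial_BU_1-iB\,\Omega_3'+O(\sigma^3).
$$
Here $\partial_BU_1=\nu(1-n_3)/2-\bar n_\perp\Omega_\perp/(4n_3)$ is real, because $\Omega$ is parallel to $n$. Consequently,

$$
\operatorname{Re}s_B=-\frac{k\sigma^2}{4r}\operatorname{Im}\frac{\beta b}{k-2ir}+O(\sigma^3)\ne0. \tag{11}
$$

The pivot spin is hyperbolic. Moreover, no two of its eigenvalues sum to zero.

*Step 4: all failures.* By Section II, the other failures require (10) for $-b$, and for $\pm i\bar b$ with the first two entries of $J$ and $D$ exchanged. All four requirements hold on a disc with finitely many lines removed. Choose $b$ there and take $\sigma$ small. Regularity and positive hyperbolic equilibria persist under small changes of $\rho$, which gives the open set. ∎

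**Remark 1.** The leading term of (11) is odd in $b$. For these hooks, the zero dynamics are therefore unstable for at least one of any two opposite failures, and output linearization alone does not suffice. We use stable inversion [13] instead, in the form of the classical integral manifold construction [14, Ch. VII].

**Lemma 2.** *Let a regular hook have a positive hyperbolic pivot spin $(\bar\xi,\bar f)$. There is a constant $C$ such that, for small $\delta$, every $\delta$-gentle reference admits continuous functions $\xi_d,f_d$ on $\mathbb R\times\mathbb S^1$ with these properties:*

1. *They are within $C\delta$ of $\bar\xi,\bar f$ and are $C\delta$-Lipschitz in $\psi$.*
2. *They solve (6) along every solution of $\dot\psi=\Theta(\xi_d(t,\psi))$.*

*Proof.* At the spin, the force equation gives $u_tn_3=W$, so $n_3>0$ and the coordinates of Section III apply. Since $\mathbf T=m_pge_3+O(\delta)$ and $\mathbf F=We_3+O(\delta)$, we can write (6) as
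$$\dot\xi=\mathcal A(\xi-\bar\xi)+\mathcal N(t,\psi,\xi).$$
For $C\ge1$ and $|\xi-\bar\xi|\le C\delta$,
$$
|\mathcal N|\le c_0(\delta+C^2\delta^2),\qquad |\partial_\psi\mathcal N|\le c_0\delta,\qquad |\partial_\xi\mathcal N|\le c_0C\delta .
$$
The Green function of $\mathcal A$ on $\mathbb R$ satisfies $|\mathcal G(t)|\le c_0e^{-2\gamma|t|}$ for some $\gamma>0$.

Let $\mathcal S$ be the set of continuous functions $X(t,\psi)$ that are within $C\delta$ of $\bar\xi$ and $C\delta$-Lipschitz in $\psi$. It is complete in the supremum norm. Let $\psi_X$ solve $\dot\psi=\Theta(X)$ through $(t,\psi)$, and define
$$
\mathcal TX(t,\psi)=\bar\xi+\int_{\mathbb R}\mathcal G(t-s)\,\mathcal N\big(s,\psi_X(s),X(s,\psi_X(s))\big)\,ds .
$$
For small $\delta$, Gronwall's inequality bounds the difference at time $s$ between the phases for $(X,\psi)$ and $(X',\psi')$ by
$$e^{\gamma|s-t|}\big(|\psi-\psi'|+c_0|s-t|\,\|X-X'\|\big).$$
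If also $C^2\delta\le1$, it follows that $|\mathcal TX-\bar\xi|\le c_1\delta$ and
$$
|\mathcal TX(t,\psi)-\mathcal TX'(t,\psi')|\le c_1\delta|\psi-\psi'|+c_1C\delta\|X-X'\|,
$$
with $c_1$ independent of $C$. Take $C\ge c_1$ and then $\delta$ small. Then $\mathcal T$ is a contraction of $\mathcal S$. Its fixed point $\xi_d$ satisfies the differential equation along each phase curve. Solving (6) for the thrusts defines $f_d$, which satisfies the stated bounds after enlarging $C$. ∎

Complete $\xi_d$ to $y_d$ with zero payload errors and the cable motion $q=\mathbf T/|\mathbf T|$. The added entries and their Lipschitz constants in $\psi$ are $O(\delta)$. The control law is

$$
f=f_d(t,\psi)+K\big(y-y_d(t,\psi)\big). \tag{12}
$$

## V. Stability Analysis

The thrust margin of rotor 4 is only of order $\sigma$. We therefore let $K$ act on rotors 1 and 3 alone, so that $f_4$ keeps its positive feedforward value.

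Linearize (1) about the level spin for a hook $-he_3$ and $p_d=0$. Let $P,Q$ be the horizontal parts of $p,q$ in the frame $R_z(\psi)$, and let $N=n_\perp$. The horizontal part of $Re_3$ in that frame is $-N$. With $s=d/dt$, put
$$\mathsf d=s+ir,\qquad \pi_L=W+m_qL\mathsf d^2,\qquad \pi_h=W+m_qh\mathsf d^2.$$
The vehicle CoM has horizontal position $P-LQ-hN$, and $\Omega_\perp=-i\mathsf dN$. The payload, total momentum and roll equations become

$$
\mathsf d^2P=-gQ,\qquad \pi_LQ+\pi_hN=0,\qquad \tau_1=\operatorname{Im}\big[\Lambda\mathsf dN-m_pgh(Q+N)\big]. \tag{13}
$$

The pitch equation only determines $\tau_2$.

Now regard $s$ as a complex number. Up to a common sign, the signed maximal minors of the first two equations form the vector
$$(P,Q,N)=(g\pi_h,\,-\mathsf d^2\pi_h,\,\mathsf d^2\pi_L).$$
If $L\ne h$, this vector never vanishes. Those two equations then have full row rank for every $s$, and the vector spans their kernel. On it, the bracket in (13) equals $\mathsf d^3\chi$, where

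$$
\chi(s)=\Lambda\pi_L-m_pm_qgh(L-h)\,\mathsf d. \tag{14}
$$

**Lemma 3.** *For all $L\ne h^*$ except at most four values, there is a gain $K$ such that*
$$\Phi^\circ(z):=\Phi_{\rho^*}(y^\circ+z,f^\circ+Kz)$$
*has a Hurwitz Jacobian at $z=0$. The gain acts only on rotors 1 and 3 and does not use $\Omega_3$.*

*Proof.* With $f_4=0$, the linearization splits into a lateral block with input $\tau_2$ and the axial block
$$
M\ddot p_3=-(u_t-W),\qquad J_3\dot\Omega_3=-D_3(\Omega_3-r)+c_d(u_t-W).
$$
Feedback of $p_3$ and $\dot p_3$ stabilizes the axial block.

For the lateral block, we apply the Hautus test. Eliminating the velocities and $\tau_2$ reduces its matrix to that of (13), with $\tau_1=0$, together with the conjugate equations. This matrix loses row rank exactly at common zeros of $\mathsf d^3\chi$ and the polynomial with conjugated coefficients.

On the imaginary axis, $\operatorname{Re}\chi=D_1\pi_L$. If this vanishes, then $\mathsf d\ne0$, and (14) gives $\chi\ne0$. The only imaginary zero of $\mathsf d^3\chi$ is thus $-ir$, and that of its conjugate is $ir$. They have none in common.

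A common zero with $\operatorname{Re}s>0$ must be a zero of both $\chi$ and $\bar\chi$. With $h=h^*$, write $\chi=\chi_0+L\chi_1$, where
$$
\chi_0=W\Lambda+m_pm_qgh^2\mathsf d,\qquad \chi_1=m_q\mathsf d\,(\Lambda\mathsf d-m_pgh).
$$
The common zero is then a root of $\chi_0\bar\chi_1-\bar\chi_0\chi_1$. This polynomial is independent of $L$ and has degree at most four. It is nonzero, because its value at $-ir$ is $\chi_0(-ir)\overline{\chi_1(ir)}$, and both factors are nonzero when $D_1>0$. Finally, $\operatorname{Re}\chi_0>0$ in the right half-plane, so each root there satisfies $\chi_0+L\chi_1=0$ for at most one $L$. ∎

**Theorem 4.** *Let $L$ avoid a set of at most nine values determined by the other parameters. For every $\eta_0>0$, there is a neighborhood $\mathcal U$ of $y=0$ such that every neighborhood of $\rho^*$ contains a nonempty open set of hooks with the following property.*

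*For each such hook there is $\delta>0$ such that, for all four failures and all $\delta$-gentle references, the feedback (12) meets G1–G4. Along the solutions in G3, $|p-p_d|<\eta_0$ and $f_i<W/2+\eta_0$ at all times.*

*Proof.* Exclude $h^*$ and the exceptional lengths of Lemma 3 for each of the two pairs of opposite rotors. Take a hook from Lemma 1 with tolerance $\eta$, the functions of Lemma 2, and the gain of Lemma 3. The gain does not depend on the hook.

Let $z=y-y_d(t,\psi)$. At any instant, compare the actual heading with the solution of $\dot\psi=\Theta(\xi_d)$ through the same point. Their rates differ by $O(|z|)$. Along the latter, $y_d$ solves (5), and $y_d$ is $O(\delta)$-Lipschitz in $\psi$. Thus $z$ is locally Lipschitz in time, the term $E$ cancels, and almost everywhere

$$
\dot z=\Phi_\rho(y_d+z,f_d+Kz)-\Phi_\rho(y_d,f_d)+O(\delta|z|). \tag{15}
$$

Consider the segment from $z=-y^\circ$ to $z=0$, along which only the yaw rate varies. On it, $Kz=0$, the nominal tension is $m_pg$, and $\Phi^\circ(z)=-kz$. Fix a compact convex neighborhood $\mathcal Z$ of this segment. Choose it so thin that, on $\mathcal Z$, both $|Kz|$ and the position error are below $\eta_0/2$, $|Kz|<W/4$, and the nominal tension exceeds $m_pg/2$.

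By the mean value theorem, (15) has the following form on $\mathcal Z$:
$$
\dot z=\Phi^\circ(z)+\Delta,\qquad |\Delta|\le(C_1\eta+C_\rho\delta)|z|,
$$
where $C_1$ does not depend on the hook. We can make the coefficient arbitrarily small by choosing first $\eta$, then the hook, and then $\delta$.

By Lemma 3, there are a positive definite quadratic form $V$, a sublevel ellipsoid contained in $\mathcal Z$, and $\gamma>0$ such that $\dot V\le-\gamma V$ on the ellipsoid whenever the coefficient is small enough. This proves G2.

The solution of $\dot z=\Phi^\circ(z)$ from $-y^\circ$ follows the segment and enters the interior of the ellipsoid in finite time. By Gronwall's inequality, all slightly perturbed solutions from a fixed small ball about $-y^\circ$ also enter it, without leaving $\mathcal Z$. Let $\mathcal U$ be the ball of half that radius about $y=0$. Since $y_d$ is uniformly close to $y^\circ$, this proves G1.

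All these solutions remain in $\mathcal Z$. For small $\eta$ and $\delta$, this gives G4 and the required bounds on $p-p_d$, $f_1$, $f_3$ and $T$. The thrust $f_4$ equals $\bar f_4+O(\delta)$ with $0<\bar f_4<\eta$, so G3 follows for small $\delta$. Finally, take the smallest of the choices made for the four failures. ∎

The controller in Theorem 4 depends on time. A projection device of Hauser and Hindman [15] removes this dependence near a closed path, as the formulation in [1] requires.

**Corollary 5.** *Take a hook from Theorem 4 and a smooth embedding $\Gamma:\mathbb S^1\to\mathbb R^3$. For each failure and all small $\lambda>0$, there is a static, time-invariant state feedback with a locally exponentially stable invariant torus on which $p=\Gamma(\lambda t+\mathrm{const})$. Near the torus, the working thrusts and the tension stay between positive constants, and $\Omega$ is bounded.*

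*Proof.* Let $p_d(t)=\Gamma(\lambda t)$. With $\lambda t$ as an additional angle, (6) is autonomous on $\mathbb T^2\times\mathbb R^5$. At $\lambda=0$, the torus $\xi=\bar\xi$ carries a linear flow and is normally hyperbolic of every order. Such a torus persists, under sufficiently small smooth perturbations, as a $C^2$ graph that is $C^1$-close to the original [16, Thm. 4.1]. Use this graph as $\xi_d$. The proof of Theorem 4 used only its invariance, its closeness to $\bar\xi$, and its small Lipschitz constant. Thus $\dot V\le-\gamma V$ still holds locally under (12).

Regard $V(z)$ as a function of the physical state and of $t$ modulo the period. At a state of the torus, it vanishes for exactly one $t$, since $\Gamma$ is injective. This minimum is nondegenerate, since the position block of $\partial_tz$ is $-R_z(\psi)^\top\dot p_d\ne0$. Near the torus, the minimizer $\hat t$ is therefore a $C^1$ function of the state.

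Replace $t$ by $\hat t$ in (12). Motions on the torus are unchanged. Since $\partial_tV=0$ at $\hat t$, the rate of $\hat t$ does not affect $\dot V$, and the decay estimate is preserved. ∎

**Remark 2.** Setting $r=0$ in (13) shows that the healthy SPS with hook $\rho^*$ is linearly controllable at hover when $L\ne h^*$. For hooks close to $\rho^*$ and small $\delta$, a linear controller can thus keep the state in $\mathcal U$ until the failure occurs.

## VI. Other Hook Locations

Say that a hook *$\eta$-tolerates* a failure if, for some $\delta>0$, every $\delta$-gentle reference is followed exactly, on some interval $[t_0,\infty)$, by an admissible solution with $|\xi-\xi^\circ|<\eta$. By Lemmas 1 and 2, for every $\eta$ there are hooks within $\eta$ of $\rho^*$ that $\eta$-tolerate all four failures.

**Theorem 6.** *Let $\rho_0\notin\{0,\rho^*\}$. There is $\eta>0$ such that every hook within $\eta$ of $\rho_0$ $\eta$-tolerates at most one failure from each pair of opposite rotors.*

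*Proof.* Suppose first that $\rho_0$ is off the thrust axis. For a constant reference, the time average of the lateral force equation in (6) gives $m_qr^2\rho_{0\perp}=O(\eta)$. This is false for small $\eta$.

Now let $\rho_0=-he_3$ with $h\ne0,h^*$. By symmetry, it suffices to consider failures 2 and 4. By (13), the eigenvalues of the zero dynamics at the level spin are $-k$, the two roots of $\pi_h$, and their conjugates. They are distinct and nonzero because $h\ne h^*$.

Replace the second relation in (3) by $\tau_3+\kappa c\tau_1=c_du_t$, with $\kappa\in[-1,1]$. The values $\kappa=1$ and $\kappa=-1$ describe failures 2 and 4, and the eigenvalues above do not depend on $\kappa$. Each hook near $\rho_0$ therefore has a unique equilibrium near $\xi^\circ$, continuous in $\kappa$. If $\tau_1=0$ at one of these equilibria, it is the equilibrium for every $\kappa$. Hence the sign of $\tau_1$ is independent of $\kappa$. Since $\tau_1=\ell f_4$ for failure 2 and $\tau_1=-\ell f_2$ for failure 4, one of these equilibrium thrusts is nonpositive. By symmetry, assume that failure 2 has equilibrium $\bar\xi$ with $\bar f_4\le0$.

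Take a horizontal circular reference about the origin, with angular rate $\mu$ and positive radius below $\eta$. Let $\zeta=e^{-i\psi}p_{d\perp}$. Then $\dot\zeta=i(\mu-\Theta(\xi))\zeta$, and $R^\top\mathbf T$ and $R^\top\mathbf F$ are analytic functions of $(n,\zeta)$. With $v=(\xi-\bar\xi,\zeta)$ and $\varphi=f_4-\bar f_4$, exact tracking requires
$$
\dot v=\mathcal Bv+O(|v|^2),\qquad \varphi=\mathbf cv+O(|v|^2),
$$
uniformly for hooks near $\rho_0$.

Fix a small $\mu>0$ such that, at $\rho_0$, the seven eigenvalues of $\mathcal B$ are distinct and nonzero. We check that $(\mathbf c,\mathcal B)$ is detectable. The lateral eigenvalues are nonreal, so a lateral mode is visible in $\tau_1=\ell f_4$ whenever the bracket in (13) is nonzero.

- For the reference mode, $\mathsf d=i\mu$. The bracket is $\mathsf d^3\chi$, and $\operatorname{Re}\chi=D_1\pi_L\ne0$.
- At a root of $\pi_h$, we have $P=Q=0$, and the bracket is $(\Lambda\mathsf d-m_pgh)N$. If $h>0$, this coefficient has imaginary part $D_1\operatorname{Im}\mathsf d\ne0$. If $h<0$, only the root with $\mathsf d>0$ is unstable, and there the coefficient has positive real part.

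Thus there is $H$ such that $\mathcal B-H\mathbf c$ is Hurwitz, uniformly near $\rho_0$. Write
$$
\dot v=(\mathcal B-H\mathbf c)v+H\varphi+O(|v|^2),\qquad \varphi=\mathbf c\mathcal B^{-1}\dot v+O(|v|^2).
$$
Suppose an admissible solution follows the circle with $|\xi-\xi^\circ|<\eta$. Then $\varphi\ge0$ and $|v|=O(\eta)$. For $I(t)=\int_{t_0}^t|v|$, the two identities give
$$
I\le C\Big(1+\int_{t_0}^t\varphi+\eta I\Big),\qquad \int_{t_0}^t\varphi\le C(1+\eta I).
$$
For small $\eta$, these inequalities bound $I$ independently of $t$. This is impossible, since $|\zeta|$ is a positive constant. Small circles are arbitrarily gentle, so failure 2 is not $\eta$-tolerated. ∎

Theorem 6 does not cover hooks approaching the CoM, where (6) is singular. The CoM itself admits a direct argument.

**Proposition 7.** *Let $\rho=0$ and let rotor 2 fail. Let $p_d$ traverse a horizontal circle at angular rate $\mu\ne0$, where $m_qL\mu^2<W$ and*

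$$
D_3|\mu|+\tfrac12|J_2-J_1|\mu^2+c\big(|J_3-J_2|\mu^2+D_1|\mu|\big)<c_dW. \tag{16}
$$

*Then no admissible solution with bounded thrusts satisfies $p-p_d\to0$.*

*Proof.* Suppose such a solution exists. We first show that its state is bounded. Bounded torque gives bounded $\Omega$ [1, Lem. 2]. The system CoM $p-m_qLq/M$ has bounded position and acceleration, and hence bounded velocity. The cable rate $\omega=q\times\dot q$ has bounded derivative. If $|\omega|$ were unbounded, $q$ would nearly reverse over arbitrarily short, arbitrarily late intervals. The payload would then move by nearly $2m_qL/M$ over those intervals, contradicting $p-p_d\to0$.

Translate the solution by multiples of the period. A subsequence converges locally uniformly, with thrusts converging weak-*. The dynamics and $T$ are affine in $f$, so the limit is a bounded solution with $p=p_d$, $f\ge0$ and $T\ge0$.

On this limit, $u_tRe_3=\mathbf F$ and $u_t\ge W$. The condition $m_qL\mu^2<W$ makes the horizontal part of $\mathbf F$ nonzero. After a time shift, $R=R_z(\mu t)R_y(\theta)R_z(\phi(t))$ with constant $\theta\in(0,\pi/2)$. Thus
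$$
\Omega=(-\mu\sin\theta\cos\phi,\ \mu\sin\theta\sin\phi,\ \mu\cos\theta+\dot\phi),
$$
$$
\tau_1=\mu\sin\theta\Big[\big((J_1+J_3-J_2)\dot\phi+(J_3-J_2)\mu\cos\theta\big)\sin\phi-D_1\cos\phi\Big].
$$
The last expression is continuous in time and nonnegative. It would be negative at one of $\phi=0,\pi$ modulo $2\pi$, so $\phi$ never takes that value and is bounded. Therefore $\dot\phi$, $\dot\phi\sin\phi$ and $\dot\Omega_3$ have zero time average. Averaging $c_du_t=\tau_3+c\tau_1$ now contradicts (16). ∎

If the vehicle may tilt by a finite angle, the hook need not be close to $\rho^*$.

**Theorem 8.** *Let $J_1=J_2$, $D_1=D_2$ and $L\ne h^*$. Suppose*

$$
h_0>h^*,\qquad \frac{J_3-J_1}{m_qh_0}-\frac{m_ph_0}{M}\ge\sqrt2\,\ell. \tag{17}
$$

*Every neighborhood of $-h_0e_3$ contains a nonempty open set of hooks with the following property. For each such hook there is $\delta>0$ such that, for all four failures and all $\delta$-gentle references, a feedback (12) using the three working rotors meets G2. It meets G1, G3 and G4 for initial states near the invariant set, in place of $\mathcal U$.*

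*Proof.* Consider failure 2. Let $\Omega=\varpi n$ with $\varpi>0$, $n_\perp=e^{i\phi}\sin\theta$ and $n_3=\cos\theta>0$. The steady force equation in (6) holds exactly when
$$
u_t=\frac W{\cos\theta},\qquad \rho=l\,n-he_3\ \text{ for some } l\in\mathbb R,\qquad h=\frac{W}{m_q\varpi^2\cos\theta}.
$$
Put $\nu=\sqrt{W/(m_qh)}$ and $G=(J_3-J_1)\nu^2-m_pgh$. The torque equation gives

$$
\tau_\perp=\Big(\frac{\nu D_1}{\sqrt{\cos\theta}}-iG\Big)e^{i\phi}\sin\theta,\qquad \tau_3=D_3\nu\sqrt{\cos\theta}. \tag{18}
$$

It remains to impose $\Psi(\theta,\phi,h):=\tau_3+c\tau_1-c_du_t=0$.

*Step 1: nondegeneracy.* By (17), $J_3>J_1$. For $\theta,\phi\in(0,\pi/2)$, we have $\partial_h\Psi<0$, and $\Psi$ runs from $+\infty$ to $-\infty$ as $h$ increases. These steady motions and their hooks are thus parametrized analytically by $(\theta,\phi,l)$ in the connected set $\mathcal E=(0,\pi/2)^2\times\mathbb R$.

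Consider three analytic functions on $\mathcal E$:

- the determinant $\Delta_0$ that defines regularity;
- the product $\prod_{i\le j}(s_i+s_j)$ over the eigenvalues of $\Delta_0\mathcal A$, a matrix that is analytic by Cramer's rule;
- the Gram determinant of the Kalman matrix of (5), with three inputs.

None vanishes identically. To see this, choose $a$ in the open first quadrant, in a generic direction, with $w=\operatorname{Re}(\alpha a)$ close to but different from 1. This is possible because $\operatorname{Re}\alpha>0$. Then $b=(w-1)a$ satisfies (10), and the spin constructed in Lemma 1 lies in $\mathcal E$. The first two functions are nonzero there, by the proof of that lemma. At $(\rho^*,y^\circ)$, the lateral block is controllable from $\tau_1,\tau_2$ because $L\ne h^*$, and the axial block is controllable from $u_t$ alone. By continuity, the third function is also nonzero for small $\sigma$.

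The three zero sets therefore have measure zero, and so do their images under the smooth map $\mathcal E\to\mathbb R^3$ that gives the hook. For almost every hook, all its spins in $\mathcal E$ are regular, hyperbolic and linearly controllable.

*Step 2: existence and positivity.* At $\phi=\pi/4$ and $h=h_0$, condition (17) gives $G\ge\sqrt2\ell W$. By (18), $|\tau_2|<\tau_1$ for $0<\theta\le\pi/4$. As $\theta\to0$, $\Psi\to D_3(\nu-r)<0$. At $\theta=\pi/4$,
$$\Psi>cG/2-\sqrt2c_dW\ge0.$$
So $\Psi$ changes sign on a compact interval $[\theta_0,\pi/4]$ with $\theta_0>0$.

A hook $(de^{i\phi},-\hat h)$ corresponds to $h=\hat h+d\cot\theta$. Both the sign change and the inequality $|\tau_2|<\tau_1$ persist on that interval when $|d|$, $|\phi-\pi/4|$ and $|\hat h-h_0|$ are small. At a root of $\Psi$, we have $f_4=\tau_1/\ell>0$ and
$$
f_1+f_3=f_4+\tau_3/c_d>f_4>|\tau_2|/\ell=|f_1-f_3|.
$$
The spin is therefore positive.

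*Step 3: all failures.* These hooks, with $d\ne0$ of either sign, form an open double wedge that is invariant under the symmetries of Section II. Almost every hook in it thus has a positive, hyperbolic, linearly controllable pivot spin for each failure. This property is open in $\rho$. Apply Lemma 2, choose a stabilizing $K$, and use (15). ∎

## VII. Examples

The circular task simulated in [1] has $m_q=1.8$, $m_p=0.4$, $L=1.5$, $J=\operatorname{diag}(0.03,0.03,0.09)$, $D=2.4389J$, $\ell=0.5$, $c_d=0.01$ and $\mu=2/3$, in SI units. Here $m_qL\mu^2=1.2<W$, and (16) reads approximately $0.149<0.216$. By Proposition 7, no controller achieves that task exactly, even asymptotically, with bounded nonnegative thrusts and a taut cable. This does not contradict the theorem of [1], which imposes no sign on the thrusts. For this strongly damped vehicle, $h^*\approx12$ m, so our hook would be impractical.

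The critical height is proportional to $D_3^2$, and it is small for lightly damped vehicles. Take $m_q=0.5$, $m_p=0.1$, $J=10^{-3}\operatorname{diag}(3.2,3.2,5.5)$, $\ell=0.17$, $c_d=0.0169$, $D_3=2.75\times10^{-3}$, and any $D_1=D_2>0$. Then $r\approx36$ rad/s and $h^*\approx9$ mm. Condition (17) holds for every height above $h^*$ up to 18 mm.

## VIII. Conclusions

One fixed hook near the height $Mg/(m_qr^2)$ above the CoM gives exact asymptotic tracking of gentle payload references after any single-rotor failure near level flight, for all but at most nine cable lengths. The thrusts stay positive and bounded, the cable stays taut, and no actuator is added. The same task is impossible with the hook at the CoM.

The results concern the ideal model (1), which assumes a freely swiveling attachment and no contact between cable and airframe. We have not quantified $\delta$ or $\mathcal U$. Recovery from nonspinning flight is proved only near the critical point, and it remains open for the full range of heights in Theorem 8.

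## References

[1] M. Al Lawati and A. Akhtar, "Quasi-static fault-tolerant feedback control of a quadrotor carrying a slung payload under rotor failure," arXiv:2611.15787, 2026.

[2] K. Sreenath, T. Lee, and V. Kumar, "Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load," in *Proc. IEEE CDC*, 2013.

[3] A. Akhtar, S. L. Waslander, and C. Nielsen, "Fault tolerant path following for a quadrotor," in *Proc. IEEE CDC*, 2013, pp. 847–852.

[4] A. Lanzon, A. Freddi, and S. Longhi, "Flight control of a quadrotor vehicle subsequent to a rotor failure," *J. Guid. Control Dyn.*, vol. 37, pp. 580–591, 2014.

[5] M. Al Lawati and A. Akhtar, "Quasi-static fault-tolerant feedback control of a quadrotor under rotor failure with provable safety guarantees," arXiv:2609.23918, 2026.

[6] A. Simha, S. Vadgama, and S. Raha, "A geometric approach to rotor failure tolerant trajectory tracking control design for a quadrotor," arXiv:1704.00327, 2017.

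[7] M. W. Mueller and R. D'Andrea, "Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles," *Int. J. Robot. Res.*, vol. 35, pp. 873–889, 2016.

[8] S. Sun, X. Wang, Q. Chu, and C. de Visser, "Incremental nonlinear fault-tolerant control of a quadrotor with complete loss of two opposing rotors," arXiv:2002.07837, 2020.

[9] S. J. Lee, I. Jang, and H. J. Kim, "Fail-safe flight of a fully-actuated quadcopter in a single motor failure," arXiv:2002.11326, 2020.

[10] J. Zeng and K. Sreenath, "Geometric control of a quadrotor with a load suspended from an offset," in *Proc. ACC*, 2019.

[11] Z. Lv, Y. Jia, Y. Liu, A. F. Lynch, Q. Zhao, and Y. Wu, "Modeling and control for UAV with off-center slung load," arXiv:2601.03386, 2026.

[12] V. O. Kononenko, *Vibrating Systems with a Limited Power Supply*. Iliffe, 1969.

[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, pp. 930–942, 1996.

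[14] J. K. Hale, *Ordinary Differential Equations*. Wiley, 1969.

[15] J. Hauser and R. Hindman, "Maneuver regulation from trajectory tracking: Feedback linearizable systems," in *Proc. IFAC NOLCOS*, 1995.

[16] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.
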